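# Sharp Last-Iterate Rates for Unbiased SGD with Greedy Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case last-iterate error of SGD when the sampled losses are smooth, convex, independent, and have a common mean. This is the nonlinear form of the stochastic contraction processes of Dereziński and Dong, who proved an $O(1/T^{3/4})$ rate for quadratics. With the greedy step size in the interpolation regime, the convex rate is $\Theta(1/\sqrt T)$. More generally, one closed formula gives the error up to constant factors for all nonincreasing step size schedules and all noise levels. We also find the exact rate for i.i.d. sampling when only the average loss is convex. In that setting, the last iterate with the greedy step size has no worst-case convergence rate at all. Hence the recent $\tilde O(1/T)$ guarantees need both identical distributions and convexity of every loss.

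## 1 Introduction

Much of the theory of stochastic gradient descent (SGD; Robbins and Monro, 1951) asks only one thing of the sampling mechanism: that it be unbiased. Consider smooth losses that share a minimizer, which is called the *interpolation regime*. With a suitable constant step size, the average of $T$ iterates has error $O(1/T)$. The proof allows the distribution of the losses to change at every step, provided their mean stays fixed. It also allows nonconvex losses, provided their mean is convex (Vaswani et al., 2019).

The last iterate, which is the one used in practice, has been harder to understand. Normalize the losses to be $1$-smooth. The central case is then the *greedy* step size $\eta=1$, which covers Randomized Kaczmarz (Strohmer and Vershynin, 2009) and models of continual learning. Evron et al. (2025) proved an $O(1/T^{1/4})$ rate for quadratics. Attia et al. (2025) proved $O(1/T^{1-\eta/2})$ for convex losses and asked whether their $O(1/\sqrt T)$ bound at $\eta=1$ can be improved. Dereziński and Dong (2026a) improved it to $O(1/T^{3/4})$ for quadratics. Their framework of *stochastic contraction processes* assumes only that the losses are independent with a common mean.

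Since then, Dereziński and Dong (2026b) have obtained $O(1/T)$ for quadratics, and Schliserman and Koren (2026) have obtained $\tilde O(1/T)$ for convex losses. Both compare SGD with a run in which one update is deleted. This argument uses two hypotheses that the averaged iterate does not need: the losses are identically distributed, and each of them is convex. To our knowledge, no lower bound polynomially larger than $1/T$ was known when either hypothesis is dropped. (Appendix A discusses other related work.)

**Our contributions.** We find the exact rate in both cases. For the greedy step size in the interpolation regime, the answer is as follows.

> *For independent convex losses with a common mean, the worst-case error of the last iterate is $\Theta(1/\sqrt T)$. For i.i.d. losses with a convex mean, it is $\Theta(1)$.*

So in the common-mean framework, the improvement from $1/2$ to $3/4$ cannot be extended from quadratic to convex losses.

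The first statement is a special case of a formula (Theorem 1) that gives the worst-case error for every nonincreasing schedule, with or without warm-up, and every noise level. Among its consequences, a constant step size can make the error *grow* polynomially under any positive noise, and a linear cooldown over the last $L$ steps turns $1/\sqrt T$ into exactly $1/\sqrt{TL}$. The second statement is the endpoint of the exact rate $T^{-(2-2\eta)/(2-\eta)}$ (Theorem 2), which persists when the losses are arbitrarily close to convex.

**Overview of our techniques.** Under interpolation, the gradient noise is proportional to the square root of the current loss. Our lower bounds direct this noise into unused coordinates on which the objective is increasingly steep. The loss rises, which makes the next noise larger, and the gains compound.

The main difficulty is that the noise must move to a new place at each step while the mean loss and the smoothness constant stay exactly fixed. Any constant slack in the smoothness would change the exponent. We achieve this by taking all the losses to be conditional expectations of a single random convex function (Section 4). In the i.i.d. setting, the value of the objective serves as a clock that selects the place (Section 5).

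The upper bounds (Section 3) use the weighted distances of Zamani and Glineur (2025) and the step-dependent Young inequality of Attia et al. (2025). We reduce the choice of their parameters to one scalar condition, which can be solved for general schedules.

## 2 Main Results and Their Implications

A function is $1$-smooth if its gradient is $1$-Lipschitz. For $\beta$-smooth losses, replace $\eta_t$ by $\beta\eta_t$ and $\sigma$ by $\sigma/\beta$ below, and multiply the error by $\beta$. We write $\asymp$ for equality up to constant factors.

**Definition 1.** Let $\psi_0,\dots,\psi_{T-1}$ be independent random convex $1$-smooth functions on $\mathbb R^n$ with $\mathbb E\,\psi_t=f$ for all $t$, and let $x^*$ minimize $f$. For a fixed $x_0$, the sequence
$$x_{t+1}=x_t-\eta_t\nabla\psi_t(x_t)$$
is a **convex contraction process** with mean $f$. It has noise level $\sigma$ if $\mathbb E\|\nabla\psi_t(x^*)\|^2\le\sigma^2$ for all $t$.

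Taking $\eta_t=1$ and $\psi_t(x)=\frac12(x-x^*)^\top M_t(x-x^*)$ recovers the processes of Dereziński and Dong (2026a). The interpolation regime is $\sigma=0$.

Fix step sizes $\eta_0,\dots,\eta_{T-1}\in(0,2)$. Let $\mathcal E$ be the supremum of $\mathbb E[f(x_T)-f(x^*)]$ over all such processes, in all dimensions, with noise level $\sigma$ and $\|x_0-x^*\|\le D$. The schedule enters our bounds through
$$\Gamma_t=4+\sum_{s=t}^{T-1}\eta_s\qquad\text{and}\qquad Q=\frac12\sum_{t=0}^{T-1}\frac{\eta_t^2}{\Gamma_{t+1}}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) For every schedule,*
$$\mathcal E\ \ge\ c\Big(\frac{e^{Q}D^2}{\Gamma_0}+(e^Q-1)\,\sigma^2\Big).$$

*(b) Suppose the schedule is nonincreasing from some $t_0\ge0$ onward, where $\sum_{t<t_0}\eta_t\le\sum_{t\ge t_0}\eta_t$. With $\bar\eta=\max_t\eta_t$,*
$$\mathcal E\ \le\ C\Big(\frac{e^{Q}D^2}{\Gamma_0}+\frac{(e^Q-1)\,\sigma^2}{2-\bar\eta}\Big).$$

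*(c) If $\sigma=0$, every schedule with values in $(0,1]$ satisfies $\mathcal E\le 8e^{2Q}D^2/\Gamma_0$.*

**Remark 1.** The lower bound holds for every realization of the losses in our instance. The upper bounds use only that the conditional mean of $\psi_t$ given the past is $f$, so they also cover adaptively chosen distributions.

Our second result keeps i.i.d. sampling and relaxes convexity instead.

**Theorem 2.** *Fix $\eta\in(0,1]$ and let $\alpha=\frac{2-2\eta}{2-\eta}$. Let $\psi_1,\dots,\psi_m$ be $1$-smooth functions with a common minimizer $x^*$ and a convex average $f$. Run SGD with step size $\eta$ and i.i.d. uniform indices.*

*(a) We always have $\mathbb E[f(x_T)-f(x^*)]\le 8\|x_0-x^*\|^2/(4+\eta T)^\alpha$.*

*(b) For every $\nu>0$ there is $c=c(\eta,\nu)>0$ with the following property. For every $T\ge1$ there is an instance with $x_0\neq x^*$ and $m=2T(T+1)$, in which every $\psi_i+\frac\nu2\|\cdot\|^2$ is convex and*
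$$\mathbb E[f(x_T)-f(x^*)]\ \ge\ c\,\frac{\|x_0-x^*\|^2}{T^{\alpha}}.$$

**Remark 2.** The exponent in part (a) appears as an intermediate bound in the proof outline of Attia et al. (2025). The new content is part (b). At $\eta=1$ it says that, for every horizon, the last iterate can be within a constant factor of the trivial bound $\frac12\|x_0-x^*\|^2$.

### 2.1 Implications for Constant Step Sizes

The calculations behind the corollaries are in Appendix B.

**Corollary 1.** *For a constant step size $\eta$ bounded away from $2$,*
$$\mathcal E\asymp\frac{D^2}{(1+\eta T)^{1-\eta/2}}+\big((1+\eta T)^{\eta/2}-1\big)\sigma^2 .$$
*In particular, the greedy step size gives $\mathcal E\asymp D^2/\sqrt T+\sigma^2\sqrt T$.*

The bounds of Attia et al. (2025) contain the factor $T^{\eta/2}$ in both terms, and an additional $\log T$ in the noise term. For fixed $\eta$, Corollary 1 removes the logarithm and shows that the polynomial factor is necessary. No argument that applies to all convex contraction processes can improve their exponent, at any step size.

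### 2.2 Key Example: Mini-Batches of a Fixed Dataset

Losses with a common mean but different distributions arise whenever a fixed dataset is divided into mini-batches in a way that changes over time. Our worst case has this form.

**Corollary 2.** *For every $T$ there are finitely many smooth convex losses, with a common minimizer $x^*$ and average $f$, a point $x_0\ne x^*$, and partitions $\mathcal P_0,\dots,\mathcal P_{T-1}$ of the losses into batches of equal size, such that the following holds. Every batch average is $1$-smooth, and SGD with step size $1$ on a uniformly random batch of $\mathcal P_t$ at step $t$ always satisfies*
$$f(x_T)-f(x^*)\ge c\,\|x_0-x^*\|^2/\sqrt T.$$

Every example has the same probability of being used at every step. Yet reusing any one of these partitions throughout would make the batches i.i.d., and the rate would be $\tilde O(1/T)$ by Schliserman and Koren (2026). The dataset in our construction is exponentially large in $T$.

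### 2.3 Further Implications for Step Size Schedules

In this subsection $\sigma=0$. By parts (a) and (c) of Theorem 1, schedules with values in $(0,1]$ attain the gradient descent rate $O(D^2/\Gamma_0)$ if and only if $Q=O(1)$. Theorem 1 also gives the exact benefit of a partial cooldown.

**Corollary 3.** *If $\eta_t=\min\{1,(T-t)/L\}$ for an integer $1\le L\le T$, then $\mathcal E\asymp D^2/\sqrt{TL}$.*

Thus a linear cooldown from the greedy step size attains $O(1/T)$ exactly when it occupies a constant fraction of the run. This requires knowing $T$. Without that knowledge, the loss is one logarithm.

**Corollary 4.** *Every infinite sequence of step sizes in $(0,2)$ has $\mathcal E\ge cD^2\log T/T$ for infinitely many $T$. The sequence $\eta_t=1/\log(t+3)$ has $\mathcal E\le CD^2\log T/T$ for all $T\ge2$.*

### 2.4 Comparison with the Averaged Iterate

The averaged iterate $\bar x_T=\frac1T\sum_{t<T}x_t$ behaves differently. We use the standard inequality for a convex $1$-smooth function $\psi$:
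$$\langle\nabla\psi(x),x-z\rangle\ \ge\ \psi(x)-\psi(z)+\tfrac12\|\nabla\psi(x)-\nabla\psi(z)\|^2. \tag{1}$$

Take $x^*=0$, $f(0)=0$, $\sigma=0$, and a constant step size $\eta\le1$. In a convex contraction process, (1) shows that each step lowers $\mathbb E\|x_t\|^2$ by at least $2\eta\,\mathbb Ef(x_t)$. Hence $\mathbb Ef(\bar x_T)\le D^2/(2\eta T)$.

In the setting of Theorem 2 we have $\mathbb E\|\nabla\psi_i(x)\|^2\le2f(x)$. Applying (1) to $f$ shows that the decrease is at least $2\eta(1-\eta)\mathbb Ef(x_t)+\eta\,\mathbb E\|\nabla f(x_t)\|^2$. This gives $O(1/T)$ for $\eta<1$. For $\eta=1$, the bound $f(x)\le\|\nabla f(x)\|\|x\|$ and Cauchy–Schwarz give $\mathbb Ef(\bar x_T)\le D^2/\sqrt T$.

In both settings, therefore, averaging gains a power of $T$ at every fixed $\eta\in(0,1]$.

## 3 Convergence Analysis via Weighted Distances

Write
$$u_t=\frac{\eta_t}{\Gamma_{t+1}},\qquad q_t=\frac{\eta_tu_t}{2},\qquad Q_t=\sum_{s<t}q_s,$$
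so that $Q=Q_T$. Since $\eta_t\le2$ and $\Gamma_{t+1}\ge4$, we have $\Gamma_t\le\frac32\Gamma_{t+1}$. It follows that
$$q_t\le u_t\le\frac12,\qquad u_t^2\le3\Big(\frac1{\Gamma_{t+1}}-\frac1{\Gamma_t}\Big),\qquad\sum_tu_t^2\le\frac34. \tag{2}$$

In this section, assume $x^*=0$ and $f(0)=0$. For the analysis only, we append a step with $\psi_T=f$ and $\eta_T=\frac12$. It does not enter $\Gamma_t$ or $Q$. Let $g_t$ be the gradient used at step $t$, and set $x_{-1}=0$ and $A_t=2\,\mathbb Ef(x_t)$. The first lemma is the device of Zamani and Glineur (2025).

**Lemma 1.** *Let $0<v_{-1}\le v_0\le\dots\le v_T$. Put $\delta_{-1}=v_{-1}$ and $\delta_s=v_s-v_{s-1}$ for $s\ge0$. Then*
$$\sum_{t=0}^T\eta_tv_t\sum_{s=-1}^t2\delta_s\langle g_t,x_t-x_s\rangle\ \le\ v_{-1}^2\|x_0\|^2+\sum_{t=0}^T\eta_t^2v_t^2\|g_t\|^2 .$$

*Proof.* The vectors $y_t=\sum_{s=-1}^t\delta_s(x_t-x_s)$ satisfy $y_0=v_{-1}x_0$ and $y_{t+1}=y_t-\eta_tv_tg_t$. Define $y_{T+1}$ by the same relation. Sum the expansions of $\|y_{t+1}\|^2-\|y_t\|^2$ and use $\|y_{T+1}\|^2\ge0$. ∎

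For $p\in[0,\frac12]$, define $w_t=\Gamma_{t+1}^{-p}$ for $-1\le t<T$, and $w_T=w_{T-1}=4^{-p}$. For $0\le t<T$ we have $w_t-w_{t-1}\le p\,\eta_t\Gamma_{t+1}^{-p-1}$. Since $\Gamma_{s+1}\ge z-2$ for $z\in[\Gamma_{s+1},\Gamma_s]$, we also have
$$\sum_{s=t}^T\eta_sw_s\le\frac12+\int_4^{\Gamma_t}(z-2)^{-p}\,dz\le\frac{\Gamma_{t+1}^{1-p}}{1-p}.$$
Multiplying the two bounds gives
$$(w_t-w_{t-1})\sum_{s=t}^T\eta_sw_s\ \le\ \frac p{1-p}\,\eta_tw_t^2. \tag{3}$$

The next lemma reduces the upper bound to a scalar condition.

**Lemma 2.** *Take $p=\frac12$. Given $r_0,\dots,r_{T-1}\in[0,1]$, define*
$$\bar r_t=\frac1{w_t}\Big(w_{-1}+\sum_{s=0}^tr_s(w_s-w_{s-1})\Big),\qquad\mu_t=\prod_{s=0}^t\Big(1+r_s\Big(\frac{w_s}{w_{s-1}}-1\Big)\Big).$$
*Suppose $\epsilon_t>0$ and $r_t+\bar r_t\ge(1+\epsilon_t)\eta_t$ for all $t<T$. Then every convex contraction process satisfies*
$$\mathbb Ef(x_T)\le8\mu_{T-1}^2\Big(\frac{D^2}{\Gamma_0}+2\sigma^2\sum_{t<T}\Big(1+\frac1{\epsilon_t}\Big)\frac{q_t}{\mu_t^2}\Big).$$
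*If $\sigma=0$, one may take $\epsilon_t=0$ and omit the sum.*

*Proof.* Let $h_t(x)=\nabla\psi_t(x)-\nabla\psi_t(0)$ and $B_t=\mathbb E\|h_t(x_t)\|^2$. For $s\le t$, the point $x_s$ is independent of $\psi_t$. Applying (1) with $x=0$ and $z=x_s$, and using $\mathbb E\nabla\psi_t(0)=0$, gives $\mathbb E\|h_t(x_s)\|^2\le A_s$. In particular, $B_t\le A_t$.

For $\theta\in(0,1]$, Young's inequality gives $\|a-b\|^2\ge(1-\theta)\|a\|^2-(\frac1\theta-1)\|b\|^2$. Applying (1) with $x=x_t$ and $z=x_s$, we get
$$2\,\mathbb E\langle g_t,x_t-x_s\rangle\ \ge\ A_t+(1-\theta)B_t-A_s/\theta\qquad(0\le s\le t). \tag{4}$$
For $s=-1$, (1) gives the lower bound $A_t+B_t$.

Set $\mu_{-1}=1$, $\mu_T=\mu_{T-1}$, $\bar r_T=\bar r_{T-1}$, and $v_t=w_t/\mu_t$. Then $\delta_T=0$, and for $0\le t<T$,
$$\delta_t\mu_t=(1-r_t)(w_t-w_{t-1})\ge0. \tag{5}$$
So $v_t$ is nondecreasing, and $\sum_{s=0}^t\delta_s\mu_s=(1-\bar r_t)w_t$. Since $\mu_t$ is nondecreasing, we may use (4) with $\theta=\mu_s/\mu_t$. Summing over $s$ gives
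$$\sum_{s=-1}^t2\delta_s\,\mathbb E\langle g_t,x_t-x_s\rangle\ \ge\ v_t(A_t+\bar r_tB_t)-\mu_t\sum_{s=0}^t\frac{\delta_s}{\mu_s}A_s .$$

Insert this into Lemma 1. For $t<T$, by (5) and (3), the total coefficient of $A_t$ on the left is
$$\eta_tv_t^2-\frac{\delta_t}{\mu_t}\sum_{s=t}^T\eta_sw_s\ \ge\ r_t\eta_tv_t^2 .$$
On the right, we use $\mathbb E\|g_t\|^2\le(1+\epsilon_t)B_t+(1+1/\epsilon_t)\sigma^2$ for $t<T$, and $\mathbb E\|g_T\|^2=B_T\le A_T$. This yields
$$\frac{v_T^2A_T}4+\sum_{t<T}\eta_tv_t^2\Big(r_tA_t+\big(\bar r_t-(1+\epsilon_t)\eta_t\big)B_t\Big)\le\frac{D^2}{\Gamma_0}+\sigma^2\sum_{t<T}\Big(1+\frac1{\epsilon_t}\Big)\eta_t^2v_t^2 .$$
Each summand on the left is nonnegative, by the hypothesis and $A_t\ge B_t\ge0$. Finally, $v_T^2=1/(4\mu_{T-1}^2)$ and $\eta_t^2v_t^2=2q_t/\mu_t^2$. ∎

### 3.1 Proof of Theorem 1(b) and 1(c)

We have $w_s/w_{s-1}=\sqrt{1+u_s}$. For $r\in[0,1]$ and $u\ge0$,
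$$(1+u)^{r/2}\le1+r(\sqrt{1+u}-1)\le e^{ru/2}.$$
Together with $\log(1+u)\ge u-u^2/2$ and (2), this gives
$$\sum_{s\le t}r_su_s-1\ \le\ \log\mu_t^2\ \le\ \sum_{s\le t}r_su_s. \tag{6}$$

For part (c), take $r_t=\eta_t$ and $\epsilon_t=0$. Then $\mu_{T-1}^2\le e^{2Q}$, and Lemma 2 gives the claim.

For part (b), let $\epsilon=1-\bar\eta/2$ and choose
$$\epsilon_t=\epsilon\,e^{-Q_{t+1}/2},\qquad r_t=\begin{cases}1,&t<t_0,\\ (1+\epsilon_t)\eta_t/2,&t\ge t_0.\end{cases}$$
Since $(1+\epsilon)\bar\eta/2=1-\epsilon^2\le1$, the sequence $r_t$ lies in $[0,1]$ and is nonincreasing. The number $\bar r_t$ is a weighted average of $1,r_0,\dots,r_t$, so $\bar r_t\ge r_t$. Hence the hypothesis of Lemma 2 holds.

Comparison with an integral gives
$$\sum_{t<T}q_te^{-Q_{t+1}/2}\le2(1-e^{-Q/2}). \tag{7}$$
Also, $\sum_{t<t_0}u_t\le\sum_{t<t_0}\eta_t/\Gamma_{t_0}\le1$. By (6) and (7), $\mu_{T-1}^2\le e^{Q+3}$. Since $r_su_s\ge q_s$, (6) also gives $\mu_t^2\ge e^{Q_{t+1}-1}$. Using (7) again,
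$$\sum_{t<T}\Big(1+\frac1{\epsilon_t}\Big)\frac{q_t}{\mu_t^2}\le\frac{2e}\epsilon\sum_{t<T}q_te^{-Q_{t+1}/2}\le\frac{4e}{\epsilon}\,(1-e^{-Q/2}).$$
Part (b) follows from Lemma 2 and $e^Q(1-e^{-Q/2})\le e^Q-1$. ∎

### 3.2 Proof of Theorem 2(a)

A $1$-smooth function minimized at $0$ satisfies $\|\nabla\psi(x)\|^2\le2(\psi(x)-\psi(0))$, so $\mathbb E\|g_t\|^2\le A_t$. Convexity of $f$ gives $2\,\mathbb E\langle g_t,x_t-x_s\rangle\ge A_t-A_s$. Apply Lemma 1 with $v_t=w_t$ and $p=\alpha/2$:
$$\sum_{t=0}^T\Big(\eta_t(1-\eta_t)w_t^2-(w_t-w_{t-1})\sum_{s=t}^T\eta_sw_s\Big)A_t\le\Gamma_0^{-\alpha}\|x_0\|^2 .$$
Here $p/(1-p)=1-\eta$, so the coefficients with $t<T$ are nonnegative by (3). The last coefficient is $4^{-\alpha}/4\ge1/16$. ∎

## 4 Lower Bound via Conditional Expectations

We first show that convex contraction processes can realize a family of scalar recursions. We then choose the best member of the family.

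**Lemma 3.** *Let $c_0,\dots,c_T\ge0$ and $S_t=\sum_{j\le t}c_j^2$, and suppose $\eta_tS_t\le1$ for all $t<T$. Define $H_0=c_0D$ and*
$$H_{t+1}=(1+\gamma_t)H_t+\eta_tc_{t+1}\sigma,\qquad\text{where }\ \gamma_t=\frac{\eta_tc_{t+1}}{1+S_t}-\eta_tS_t .$$
*Then $\mathcal E\ge H_T^2/\big(2(1+S_T)^2\big)$.*

### 4.1 Proof of Lemma 3

**A convex cone.** Let $d$ be a large integer and $n=1+Td$. Split the coordinates into block $0$, of size $1$, and blocks $1,\dots,T$, each of size $d$. Write $x^{(j)}$ for block $j$ of $x$, and $c(i)=c_j$ when coordinate $i$ lies in block $j$. Define
$$N(x)=\sum_{j=0}^Tc_j\|x^{(j)}\|_1,\qquad K=\{(x,y)\in\mathbb R^n\times\mathbb R:\ N(x)+y\le0\}.$$
Let $\Phi=\frac12\mathrm{dist}(\cdot,K)^2$. This function is convex, $1$-smooth, nonnegative, and zero at the origin.

For $x\in\mathbb R^n$, let $\lambda=\lambda(x)\ge0$ be the unique solution of
$$\lambda=\sum_ic(i)\big(|x_i|-\lambda c(i)\big)_+,$$
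and let $g(x)_i=\mathrm{sign}(x_i)\min\{|x_i|,\lambda c(i)\}$. The point $(x-g(x),-\lambda)$ satisfies the KKT conditions for projecting $(x,0)$ onto $K$, with multiplier $\lambda$. Therefore
$$\nabla\Phi(x,0)=\big(g(x),\lambda(x)\big),\qquad\Phi(x,0)\ge\tfrac12\lambda(x)^2. \tag{8}$$

Call $x$ *$t$-sparse* if it has at most one nonzero entry in each of the blocks $0,\dots,t$ and none in later blocks. For such $x$, the definitions give
$$\frac{N(x)}{1+S_t}\le\lambda(x)\le N(x),\qquad N(g(x))\le\lambda(x)S_t. \tag{9}$$

**The losses.** Let $\omega=(\xi_1,\dots,\xi_T)$, where the $\xi_j$ are independent and $\xi_j$ is uniform over the $2d$ signed standard basis vectors of block $j$. Define
$$J_\omega x=\Big(x-\sum_j\langle\xi_j,x\rangle\xi_j,\ \ \sum_j\langle\xi_j,x\rangle\Big),\qquad\Psi_\omega(x)=\Phi(J_\omega x)+\sigma\sum_j\langle\xi_j,x\rangle .$$
The objective is $f=\mathbb E\,\Psi_\omega=\mathbb E\,\Phi(J_\omega\,\cdot)$. It is minimized at $0$, with $f(0)=0$. At step $t$, draw an independent copy $\zeta_{t+1}$ of $\xi_{t+1}$ and use the loss
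$$\psi_t=\mathbb E\big[\Psi_\omega\mid\xi_{t+1}=\zeta_{t+1}\big].$$
These losses are independent and convex, they all have mean $f$, and $\nabla\psi_t(0)=\sigma\zeta_{t+1}$.

To check smoothness, note that
$$\|J_\omega v\|^2=\|v\|^2+\sum_{j\ne l}\langle\xi_j,v\rangle\langle\xi_l,v\rangle .$$
After conditioning on $\xi_{t+1}$, each cross term still contains an independent factor of mean zero. So $\mathbb E[\|J_\omega v\|^2\mid\xi_{t+1}]=\|v\|^2$. Now take the conditional expectation of
$$\Psi_\omega(x+v)\le\Psi_\omega(x)+\langle\nabla\Psi_\omega(x),v\rangle+\tfrac12\|J_\omega v\|^2 .$$
The resulting quadratic upper bound, together with convexity, shows that $\psi_t$ is $1$-smooth. Thus the losses define a convex contraction process with noise level $\sigma$.

**An idealized trajectory.** Let $x_0$ equal $D$ in block $0$ and zero elsewhere. Put $\hat x_0=x_0$ and
$$\hat x_{t+1}=\hat x_t-\eta_t\Big(g(\hat x_t)+\big(\lambda(\hat x_t)+\sigma\big)\zeta_{t+1}\Big).$$
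By induction, $\hat x_t$ is $t$-sparse. The absolute values of its nonzero entries depend neither on $d$ nor on the draws. Since $\zeta_{t+1}$ lies in an unused block, (9) gives
$$\begin{aligned}N(\hat x_{t+1})&\ge N(\hat x_t)-\eta_t\lambda(\hat x_t)S_t+\eta_tc_{t+1}\big(\lambda(\hat x_t)+\sigma\big)\\&\ge(1+\gamma_t)N(\hat x_t)+\eta_tc_{t+1}\sigma .\end{aligned}$$
As $1+\gamma_t\ge0$, induction gives $N(\hat x_T)\ge H_T$. Hence $\lambda(\hat x_T)\ge H_T/(1+S_T)$.

**Comparison with SGD.** Let $x$ be $t$-sparse with $t<T$, and condition on $\xi_{t+1}=\zeta_{t+1}$. Let $E$ be the event that $\langle\xi_j,x\rangle=0$ for all $j$. It fails with probability at most $T/d$.

On $E$ we have $J_\omega x=(x,0)$. The support of $g(x)$ is contained in that of $x$, so (8) gives
$$J_\omega^\top\nabla\Phi(J_\omega x)=g(x)+\lambda(x)\sum_j\xi_j .$$
Given $E$, each $\xi_j$ with $j\ne t+1$ is still symmetric. The conditional mean of this vector is therefore $g(x)+\lambda(x)\zeta_{t+1}$. For every $\omega$ we also have $\|J_\omega^\top\nabla\Phi(J_\omega x)\|\le\|J_\omega\|^2\|x\|\le T\|x\|$. Consequently,
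$$\big\|\nabla\psi_t(x)-g(x)-(\lambda(x)+\sigma)\zeta_{t+1}\big\|\le2T^2\|x\|/d .$$

A gradient step of size at most $2$ on a convex $1$-smooth function is nonexpansive. So $\|x_T-\hat x_T\|\le4T^3\max_t\|\hat x_t\|/d$ for every realization. Applying the same event $E$ to $\hat x_T$, without conditioning, gives $f(\hat x_T)\ge\frac12(1-T/d)\lambda(\hat x_T)^2$. Since $f$ is $1$-smooth with $\nabla f(0)=0$, and $\|\hat x_T\|$ does not depend on $d$,
$$f(x_T)\ge\frac{H_T^2}{2(1+S_T)^2}-o(1)\qquad\text{as }d\to\infty,$$
uniformly over realizations. ∎

### 4.2 Proof of Theorem 1(a)

The weight $c_{t+1}$ raises $\log H$ by about $\eta_tc_{t+1}$ immediately, and lowers it by about $\Gamma_{t+1}c_{t+1}^2$ over the rest of the run. Balancing these suggests
$$c_0=\Gamma_0^{-1/2},\qquad c_{t+1}=u_t/2 .$$
Then $\eta_tc_{t+1}=q_t$ and $\Gamma_{t+1}c_{t+1}^2=q_t/2$. By (2), $S_t\le1/\Gamma_t\le\frac14$. Hence $\eta_tS_t\le u_t$ and $|\gamma_t|\le u_t\le\frac12$.

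We use $\log(1+\gamma)\ge\gamma-\gamma^2$ for $|\gamma|\le\frac12$, and $q_t/(1+S_t)\ge q_t-q_tS_t\ge q_t-u_t^2/2$. These give
$$\log(1+\gamma_t)\ge q_t-\eta_tS_t-\tfrac32u_t^2 .$$
Exchanging the order of summation,
$$\sum_{s=t}^{T-1}\eta_sS_s\le\Gamma_tS_t+\sum_{j>t}\Gamma_jc_j^2\le1+\frac{Q-Q_t}2 .$$
With (2), we conclude that $\prod_{s=t}^{T-1}(1+\gamma_s)\ge e^{-3}e^{(Q-Q_t)/2}$ for $0\le t\le T$. Unrolling the recursion,
$$e^3H_T\ \ge\ \frac{e^{Q/2}D}{\sqrt{\Gamma_0}}+\sigma\sum_{t<T}q_te^{(Q-Q_{t+1})/2}\ \ge\ \frac{e^{Q/2}D}{\sqrt{\Gamma_0}}+\sigma\,(e^{Q/2}-1).$$
The last step uses $q_t\ge e^{q_t/2}-1$ and telescopes. By Lemma 3, this proves the first term of the bound for all $Q$, and the second term when $Q\ge1$.

When $Q<1$, it remains to show $\mathcal E\ge c\,\sigma^2Q$. Choose instead $c_0=0$ and $c_{t+1}=u_t/(2\sqrt Q)$. Now $\sum_j\Gamma_jc_j^2=\frac12$, so $S_T\le\frac18$ and $\sum_t\eta_tS_t\le\frac12$. Every product $\prod_{s\ge t}(1+\gamma_s)$ is then at least $\frac12$. Therefore
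$$H_T\ge\frac\sigma2\sum_t\eta_tc_{t+1}=\frac{\sigma\sqrt Q}2,$$
and Lemma 3 completes the proof. ∎

## 5 Lower Bound for Identically Distributed Losses

We now prove Theorem 2(b). The losses can no longer depend on $t$. The objective will increase along the run, so its value can be used in place of time.

### 5.1 The Construction

Let $k=2/\eta\ge2$, so that $\alpha=(k-2)/(k-1)$. In this section, the constants in $O(\cdot)$ depend only on $\eta$. We fix $\Lambda$ large in terms of $\eta$, and then an integer $j_0\ge\Lambda$ large in terms of $\eta$ and $\nu$. For $F>0$, define
$$\ell(F)=F^{-1/12},\qquad W(F)=F^k\big(1+\Lambda F^{1/12}\big),\qquad F_*=j_0^{-12}.$$
The function $W$ is convex and increasing, and $F^k\le W(F)\le2F^k$ for $F\le F_*$.

Define $F_{\min}$ by $F_{\min}^{1-k}=F_*^{1-k}+4kT$, and let $\mathcal J=\{j_0,\dots,\lceil\ell(F_{\min})\rceil\}$. The starting value $F_0\in[F_{\min},F_*]$ will be chosen at the end. We say that $j\in\mathcal J$ is *active at $F$* if $|\ell(F)-j|<1$. At most two indices are active at any $F$.

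**A potential with many slopes.** Let $V=\mathbb R^{\{0\}\cup\mathcal J}$. Define slopes $\kappa_0=\frac12\sqrt{W(F_0)}$ and $\kappa_j=j^6\,W(j^{-12})$ for $j\in\mathcal J$. All of them are at most $j_0^{-12}$. For $z\in V$, set
$$\rho(z)=\min_{w\in V}\Big\{\Big(\sum_j\kappa_j^2(z_j-w_j)^2\Big)^{1/2}+\frac{\|w\|^3}3\Big\}.$$

**Lemma 4.** *The function $\rho$ is convex, even, and nonnegative, with $\rho(0)=0$ and a Lipschitz gradient. Moreover:*

*(i) $\|\nabla\rho\|^2\le(3\rho)^{4/3}$ everywhere, and $\|\nabla^2\rho\|\le2\min\{(3\rho)^{1/3},j_0^{-6}\}$ almost everywhere.*

*(ii) Suppose $z$ is supported on a set $I$ whose slopes lie in $[\kappa_-,\kappa_+]$. Then $\nabla\rho(z)$ is supported on $I$, and*
$$\|\nabla\rho(z)\|\le\kappa_+,\qquad\kappa_-\|z\|-\kappa_-^{3/2}\le\rho(z)\le\kappa_+\|z\| .$$

*Proof.* As an infimal convolution of even, nonnegative convex functions vanishing at $0$, $\rho$ has these properties too. It is $j_0^{-12}$-Lipschitz because the first term in its definition is. Let $w$ be the minimizer at $z$. Using $w+v$ as a candidate at $z+v$ gives
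$$\rho(z+v)\le\rho(z)+\|w\|\langle w,v\rangle+(\|w\|+\|v\|)\|v\|^2 .$$
With convexity, this shows that $\nabla\rho(z)=\|w\|w$, and hence $\|w\|^2\le j_0^{-12}$. It also shows that $\nabla\rho$ is Lipschitz, with $\|\nabla^2\rho(z)\|\le2\|w\|$ almost everywhere. Since $\|w\|^3\le3\rho(z)$, part (i) follows.

For (ii), zeroing the entries of $w$ outside $I$ can only decrease both terms. So $w$ and $\nabla\rho(z)$ are supported on $I$, and $\rho$ is $\kappa_+$-Lipschitz on that coordinate subspace. This gives both upper bounds. The lower bound follows by minimizing $\kappa_-(\|z\|-a)+a^3/3$ over $a\ge0$. ∎

**The losses.** Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $j\in\mathcal J$, let $b_j=1-3/j$ and
$$s_j(F)=\sqrt{2b_jF}\;\chi\big(\ell(F)-j\big),\qquad s_j(0)=0.$$
Write $s(F)\in V$ for the vector with these entries and with $0$ in coordinate $0$. Define
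$$\Theta(F,y)=F+\sum_{j\in\mathcal J}\Big(s_j(F)\,j^{-5}\sin(j^5y_j)+\frac{b_j}2y_j^2\Big).$$

Let $d=T(T+1)$. A point $x\in V^d$ has blocks $x^{(1)},\dots,x^{(d)}$. The $2d$ losses are
$$\psi_{i,\pm}(x)=\Theta\Big(\sum_{l\ne i}\rho(x^{(l)}),\ \pm x^{(i)}\Big),\qquad i=1,\dots,d.$$

**Lemma 5.** *Each $\psi_{i,\pm}$ is $1$-smooth and attains its minimum value $0$ at the origin, and $\psi_{i,\pm}+\frac\nu2\|\cdot\|^2$ is convex. The average $f$ is convex and satisfies $f(x)\ge\frac12\sum_l\rho(x^{(l)})$.*

*Proof.* The $j$-th summand of $\Theta$ is at least
$$-s_j(F)|y_j|+\tfrac12b_jy_j^2\ \ge\ -F\chi(\ell(F)-j)^2 .$$
Hence $\Theta\ge0=\Theta(0,0)$. The sine terms cancel in the average over signs, so
$$f(x)=\Big(1-\frac1d\Big)\sum_l\rho(x^{(l)})+\frac1{2d}\sum_l\sum_{j\in\mathcal J}b_j\big(x^{(l)}_j\big)^2 .$$
This proves the claims about $f$.

The gradient of $\psi_{i,\pm}$ is locally Lipschitz, so it suffices to bound its Hessian almost everywhere. Put $y=\pm x^{(i)}$, let $x'$ denote the other blocks, and let $F=F(x')=\sum_{l\neq i}\rho(x^{(l)})$. By Lemma 4(i),
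$$\|\nabla F\|^2\le(3F)^{4/3},\qquad\|\nabla^2F\|\le2\min\{(3F)^{1/3},j_0^{-6}\}.$$
For inactive $j$, the function $s_j$ and its derivatives vanish at $F$. For active $j$ we have $F=j^{-12}(1+O(1/j))$, and therefore
$$|s_j|\le2j^{-6},\quad|s_j'|=O(j^7),\quad|s_j''|=O(j^{20}),\quad\|\nabla F\|=O(j^{-8}),\quad\|\nabla^2F\|=O(j^{-4}).$$

The Hessian has three parts.

* The $x'x'$ block is $\nabla^2F+\sum_jj^{-5}\sin(j^5y_j)\big(s_j'\nabla^2F+s_j''\nabla F\nabla F^\top\big)$. Its norm is $O(1/j_0)$.
* The $x'y_j$ block is $s_j'\cos(j^5y_j)\nabla F$. Its norm is $O(1/j)$ if $j$ is active and $0$ otherwise.
* The $yy$ block is diagonal. Its entry at $j\in\mathcal J$ is $b_j-j^5s_j\sin(j^5y_j)\in[1-5/j,\,1-1/j]$. Its entry at $0$ is $0$.

Evaluate the quadratic form in a direction $(v,z)$, where $v$ corresponds to $x'$ and $z$ to $y$. There are at most two mixed terms, and each is at most $z_j^2/j+O(1/j)\|v\|^2$ in absolute value. So the form lies between $-O(1/j_0)\|v\|^2$ and $O(1/j_0)\|v\|^2+\|z\|^2$. For large $j_0$, the Hessian lies between $-\min\{\nu,1\}I$ and $I$. ∎

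### 5.2 Proof of Theorem 2(b)

**Initialization.** Let the first block of $x_0$ be $Re_0$, where $R>0$ solves $\rho(Re_0)=F_0$. Let the other blocks be zero. We have $\frac12F_0^{k/2}\le\kappa_0\le F_0\le1$, so Lemma 4(ii) gives $R\le2F_0/\kappa_0$. Hence
$$\|x_0\|^2\le16F_0^{2-k}\le16F_{\min}^{2-k}=16\big(F_*^{1-k}+4kT\big)^{\alpha}. \tag{10}$$

**The dynamics.** Let $E$ be the event that the $T$ sampled block indices are distinct and differ from $1$. It fails with probability at most $\sum_{t=1}^Tt/d=\frac12$. We work on $E$ and write $F_t=\sum_l\rho(x_t^{(l)})$.

At each step the sampled block is zero, and $\partial_F\Theta(F,0)=1$ and $\nabla_y\Theta(F,0)=s(F)$. So the sampled block becomes $\mp\eta s(F_t)$, and every other block takes the step $z\mapsto z-\eta\nabla\rho(z)$. Since $\rho$ is even, the sequence $F_t$ is deterministic on $E$.

Each $F_t$ is also a continuous function of $F_0$. Indeed, the slope $\kappa_0$ affects only the first block, where $\frac{d}{dr}\rho(re_0)=\min\{r^2,\kappa_0\}$ for $r\ge0$, and all the updates are continuous.

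Let $G_0=\kappa_0^2$. Obtain $G_{t+1}$ from $G_t$ by adding the largest $\kappa_j^2$ over the indices $j$ active at $F_t$. By Lemma 4(ii), gradient steps do not enlarge the support of a block, and $\sum_l\|\nabla\rho(x_t^{(l)})\|^2\le G_t$. A step on the convex $1$-smooth function $\rho$ lowers its value by an amount between $0$ and $\eta\|\nabla\rho\|^2$. Therefore
$$\rho(\eta s(F_t))-\eta G_t\ \le\ F_{t+1}-F_t\ \le\ \rho(\eta s(F_t)). \tag{11}$$

Suppose $F=F_t\in[F_{\min},F_*]$, and abbreviate $\ell=\ell(F)$ and $W=W(F)$. Then $\|s(F)\|=\sqrt{2F}\,(1+O(1/\ell))$. Each active slope equals $(W/\sqrt F)(1+O(1/\ell))$, and its $3/2$-th power is $O(WF^{1/4})=O(W/\ell)$. By Lemma 4(ii),
$$\rho(\eta s(F))=\sqrt2\,\eta W\big(1+O(1/\ell)\big),\qquad G_{t+1}-G_t=\frac{W^2}F\big(1+O(1/\ell)\big). \tag{12}$$
The constants here do not depend on $\Lambda$, because $\Lambda\le\ell$.

**Inductive hypothesis.** As long as the earlier values are at most $F_*$, we claim that
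$$F_0<F_1<\dots<F_t\qquad\text{and}\qquad G_t\le W(F_t)/\sqrt2 .$$
This holds at $t=0$, where $G_0=W(F_0)/4$. Suppose it holds at $t$ and $F=F_t\le F_*$. By (11) and (12),
$$F_{t+1}-F_t\ge\frac{\eta W}{\sqrt2}\big(1-O(1/\ell)\big)>0 .$$
Since $\Lambda\le\ell$, we have $W'(F)\ge\frac WF\big(k+\frac\Lambda{24\ell}\big)$. Convexity of $W$ and $k\eta=2$ now give
$$\frac{W(F_{t+1})-W(F_t)}{\sqrt2}\ \ge\ \frac{W^2}F\Big(1+\frac{\eta\Lambda}{48\ell}\Big)\big(1-O(1/\ell)\big).$$
For $\Lambda$ large in terms of $\eta$, the right side is at least $G_{t+1}-G_t$ by (12). This completes the induction.

**Choice of $F_0$.** While $F_t\le F_*$, (11) and (12) give $F_{t+1}-F_t\le4F_t^k$. By convexity of $F\mapsto F^{1-k}$,
$$F_{t+1}^{1-k}\ge F_t^{1-k}-4(k-1).$$
So $F_0=F_{\min}$ gives $\max_{t\le T}F_t<F_*$, while $F_0=F_*$ gives $\max_{t\le T}F_t\ge F_*$. By continuity, some $F_0\in[F_{\min},F_*]$ gives $\max_{t\le T}F_t=F_*$.

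For this choice the sequence increases up to time $T$, so $F_T=F_*$. Lemma 5 now gives
$$\mathbb Ef(x_T)\ge\Pr(E)\cdot F_*/2\ge F_*/4.$$
The number $F_*$ depends only on $\eta$ and $\nu$, so comparison with (10) proves the theorem. ∎

## 6 Conclusions

We determined the worst-case last-iterate error of unbiased SGD on smooth convex losses for all nonincreasing schedules and all noise levels. We also found the exact rate for i.i.d. interpolating losses with a convex mean. At the greedy step size, the $\tilde O(1/T)$ rate for i.i.d. convex losses becomes $\Theta(1/\sqrt T)$ without identical distributions, and $\Theta(1)$ without convexity of each loss. Two questions remain open. For oscillating schedules with $\sigma=0$ and $\eta_t\le1$, our bounds leave a gap between $e^Q$ and $e^{2Q}$. Our instances also have dimension growing with $T$, and the rates in fixed dimension may be better.

## References

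A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

M. Dereziński and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026a.

M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026b.

I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.

G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv preprint, 2025.

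B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv preprint, 2025.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.

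S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by using Polyak step size. arXiv preprint, 2024.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.

## Appendix A. Additional Related Work

**Last-iterate lower bounds.** Using a new coordinate at each step goes back at least to the logarithmic lower bounds of Harvey et al. (2019) for nonsmooth problems. For smooth objectives with uniformly bounded noise variance, Grimmer and Shen (2026) and Condat and Richtárik (2026) give exact bounds. These are attained by separable Huber objectives in which each step's noise enters its own coordinate. Our instances share this feature. In theirs the noise has fixed size and the contributions add, while in ours it is generated by the losses and the contributions multiply. Zamani and Glineur (2024) proved a sharp $T^{-1/4}$ rate for the deterministic Polyak subgradient method. Its square has the exponent of our greedy rate, and our idealized trajectory likewise consists of projection steps onto changing halfspaces.

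**Growth conditions.** The setting of Theorem 2 satisfies the weak growth condition $\mathbb E\|\nabla\psi_i(x)\|^2\le2(f(x)-f(x^*))$ of Vaswani et al. (2019). Beyond convexity and smoothness of $f$, the proof of part (a) uses only this condition and unbiasedness. So Theorem 2 also gives the exact last-iterate rate under weak growth. Garrigos et al. (2025), concurrently with Attia et al. (2025), proved last-iterate bounds for $\eta<1$ that also lose a step-dependent power of $T$.

**Step size schedules.** Sums like $Q$ appear additively in last-iterate bounds for Lipschitz losses, where they motivate linear decay (Defazio et al., 2023). Theorem 1 has that additive form when $Q=O(1)$. Levinstein et al. (2025) used decaying effective step sizes to obtain $O(1/T)$ in realizable continual regression. Kornowski and Shamir (2026) showed that horizon-free schedules must lose a power of $\log T$ on Lipschitz problems. Corollary 4 is a sharp counterpart for smooth interpolation.

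## Appendix B. Proofs of the Corollaries

**Corollary 1.** Here $Q=\frac\eta2\sum_tu_t$, and $\sum_t\log(1+u_t)=\log(1+\eta T/4)$. For $u\in[0,\frac12]$,
$$\log(1+u)\le u\le\min\{2\log(1+u),\ \log(1+u)+u^2/2\}.$$
By (2), the numbers $Q$ and $\frac\eta2\log(1+\eta T)$ therefore have bounded difference and bounded ratio. Since $e^Q-1\asymp e^Q\min\{Q,1\}$, the claim follows from Theorem 1. ∎

**Corollary 2.** Use the instance of Section 4 with $\sigma=0$, $\eta_t=1$, the first choice of weights in Section 4.2, and $d$ large. The dataset consists of the $(2d)^T$ functions $\Psi_\omega$. The partition $\mathcal P_t$ groups them by the value of $\xi_{t+1}$, so its batch averages are exactly the possible values of $\psi_t$. The lower bound in Section 4.1 holds for every realization. ∎

**Corollary 3.** For $i=T-t\le L$, we have $\eta_t=i/L$ and $\Gamma_{t+1}=4+i(i-1)/(2L)$. Hence $q_t\le2/L$, and the cooldown contributes at most $2$ to $Q$. As in Corollary 1, the earlier steps contribute
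$$\tfrac12\log(\Gamma_0/\Gamma_{T-L})+O(1)=\tfrac12\log(T/L)+O(1).$$
Since $\Gamma_0\asymp T$, Theorem 1 gives the claim. ∎

**Corollary 4.** For the upper bound, $\Gamma_{t+1}\ge(T-t)\eta_T$, and $\eta_t\le2\eta_T$ when $t\ge\sqrt T$. These steps contribute $O(\eta_T\log T)=O(1)$ to $Q$. The earlier ones contribute $O(\log T/\sqrt T)$. Since $\Gamma_0\ge T/\log(T+3)$, Theorem 1(b) gives the claim.

For the lower bound, let $\Sigma_T=\sum_{t<T}\eta_t$, and write $Q(T)$ for the value of $Q$ at horizon $T$. If $\Sigma_T\le\sqrt T$ infinitely often, Theorem 1(a) gives the claim immediately.

Otherwise, since $\frac54<\sqrt2$, there are infinitely many $N$ with $\Sigma_{2N}\ge\frac54\Sigma_N$. Take such an $N$ large, and put $a=\Sigma_{2N}-\Sigma_N$. Then $a\ge\Sigma_{2N}/5\ge\sqrt N/5$. We have
$$\sum_{T=N}^{2N-1}\eta_TQ(T)\ \ge\ \frac12\sum_{t=N}^{2N-1}\eta_t^2\sum_{T=t+1}^{2N-1}\frac{\eta_T}{4+\Sigma_T-\Sigma_{t+1}}\ \ge\ \frac12\sum_{t=N}^{2N-1}\eta_t^2\log\Big(1+\frac{\Sigma_{2N}-\Sigma_{t+1}}4\Big).$$

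The steps $t\ge N$ with $\Sigma_{2N}-\Sigma_{t+1}\ge a/2$ have total size at least $a/2-2\ge a/4$. By Cauchy–Schwarz, their squares sum to at least $a^2/(16N)$. The weights $\eta_T$ on the left sum to $a$, so some $T\in[N,2N)$ satisfies
$$Q(T)\ge\frac a{32N}\log\Big(1+\frac a8\Big).$$
At this horizon $\Gamma_0\le4+5a$. Theorem 1(a) and $e^Q\ge Q$ then give $\mathcal E\ge cD^2\log T/T$. ∎
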